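# When optimal actions determine a robust or risk-sensitive Markov decision process

Claude

*Autonomous unpublished manuscript*

## Abstract

Certain robust and risk-sensitive Markov decision processes (MDPs) are known to have the same optimal actions. We ask which other models share those actions. A discounted risk-neutral MDP with $n$ states and positive transition probabilities shares them, for every cost function, with a family of dimension $n^2-n+1$. We prove that sensitivity to risk can remove this ambiguity entirely, even when the optimal actions are observed at only one state. Among discounted MDPs with positive transition probabilities and a Kullback-Leibler penalty, those actions determine all transition probabilities, the discount factor, and the weight of the penalty, unless all actions at the observed state have the same transition probabilities. For almost every transition kernel, they determine the kernel and the discount factor in two further classes. One has a given nonlinear analytic concave distortion, at least eleven states, and a choice at the observed state. The other has an unknown smooth risk measure with nonzero local risk aversion, at least three states, and at least three actions per state. Over a finite horizon with an initial option to stop, the first decision determines the robust representation at all reachable states, for all law-invariant convex risk measures other than expectation.

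## 1 Introduction

A robust MDP [9, 14] guards against errors in its transition probabilities by planning for the worst case. A risk-sensitive MDP [8, 17] trusts its transition probabilities but replaces expectation with a risk measure. Osogami [15] regards two such models as equivalent when they always prescribe the same actions, and he proves two equivalences by matching Bellman equations. A class of iterated coherent risk measures corresponds to uncertainty sets described by a concave function, and exponential utility corresponds to a Kullback-Leibler (KL) penalty. The correspondence has since been extended to convex risk measures [19].

We study the converse. Equal Bellman equations are sufficient for equal decisions, but they are not necessary. An agent that appears to fear model error might instead hold different beliefs, or discount the future at a different rate. Suppose that we may give the agent any cost function and see which actions it finds optimal. Can we separate its beliefs, its patience, and its attitude to risk?

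Earlier results suggest that we cannot. In a linear-quadratic model of saving, a change in robustness can be offset by a change in the discount factor [7]. For a fixed utility, the nominal model and the weight of a KL penalty are not jointly identified [5]. Closest to our question, Batra [1] classifies the discounted risk-neutral MDPs that have the same optimal actions for all rewards, and these need not have the same kernel. Other related work recovers rewards or utilities from behavior [4, 13], extracts approximate dynamics from agents that pursue multi-step goals [16], or shows that models adequate for risk-neutral planning can fail for risk-sensitive planning [11]. To our knowledge, it has not been shown that sensitivity to risk itself makes the dynamics identifiable from optimal actions.

Our first group of results concerns iterated risk measures. Over a finite horizon with an initial option to stop, we consider law-invariant convex risk measures other than expectation. We prove that a robust MDP making the same first decision must have the same Bellman equations at all reachable states. The discounted problem is harder, because costs can no longer be varied one epoch at a time. We treat the uncertainty sets of [15] with a given nonlinear analytic concave function and at least eleven states. For almost every kernel, the decisions at one state with at least two actions determine the kernel and the discount factor. These results are in Section 2.

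Our second group concerns discounted MDPs with penalties. For the KL penalty and positive kernels, the decisions at a state reveal either nothing or every parameter. They reveal nothing exactly when all actions at that state have the same transition probabilities. We then allow unknown risk measures whose expansion at small costs has a nonzero variance term. With at least three states and three actions per state, small costs identify almost every kernel, together with the discount factor and the coefficient of the variance. For these kernels, no MDP with uncertainty sets makes the same decisions. These results are in Section 3.

## 2 Identifiability under iterated risk measures

All sets of states and actions are finite, and the costs $c(s,a)$ are arbitrary real numbers. A *risk map* is a nondecreasing function $R$ of a vector $v$ such that $R(0)=0$ and $R(v+t\mathbf 1)=R(v)+t$ for all real $t$. An MDP attaches a risk map $R_{sa}$ to each state $s$ and action $a$, and uses it to evaluate the values of the next states.

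A risk-sensitive MDP with kernel $p$ has $R_{sa}(v)=\rho(v;p_{sa})$, the risk of $v(s')$ when $s'$ has distribution $p_{sa}$. A robust MDP has

$$R_{sa}(v)=\max_\mu\{\mu\cdot v-\psi_{sa}(\mu)\}, \tag{1}$$

where $\mu$ ranges over probability vectors, and $\psi_{sa}$ is a closed convex penalty with minimum zero. An uncertainty set is a penalty that takes only the values $0$ and $\infty$. By convex duality, $R_{sa}$ determines $\psi_{sa}$.

Two MDPs with the same states and actions *agree at* $s_0$ if, for every cost function, they have the same set of optimal actions at $s_0$. They are *equivalent* if they agree at every state. This is the notion of [15], with the costs as the parameters that vary. A tilde marks the quantities of the second MDP.

### 2.1 Special case of a finite horizon

We begin with the setting of [15]. The states form disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_N$. The values on $\mathcal S_N$ are terminal costs, which are part of the cost function. On earlier layers,

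$$v_k(s)=\min_a\{c(s,a)+R_{sa}(v_{k+1})\}.$$

In this subsection only, $s_0$ has an additional action that incurs its cost and stops the process in both MDPs.

Under expectation, the first decision can hide much of the model. If the later states have one action each, it depends only on the marginal distributions of the states. We show that no other law-invariant convex risk measure hides its Bellman equations in this way.

Such a risk measure is a monotone, translation-equivariant, convex functional $\rho$ on the bounded random variables of an atomless space, which depends only on distributions and has $\rho(0)=0$. We use the known fact that it is nondecreasing in the convex order [6, 10]. In particular, $\rho\ge\mathsf E$.

**Theorem 1.** *Consider a finite-horizon risk-sensitive MDP with an option to stop at $s_0$. Suppose that each pair $(s,a)$ uses a law-invariant convex risk measure other than expectation. If an MDP with arbitrary risk maps agrees with it at $s_0$, then $\tilde R_{sa}=R_{sa}$ for every action $a$ at every nonterminal state $s$ that is reachable from $s_0$.*

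*Proof.* We first recall an instance of the collapse to the mean studied in [2]. Let $Y$ be finitely valued, centered, and nonconstant, and suppose that $\rho(mY)=0$ for all positive integers $m$. We claim that $\rho=\mathsf E$. The variable $Y_0=\mathsf E[Y\mid \mathbf 1_{\{Y>0\}}]$ takes one positive and one negative value. For large $m$, any given bounded centered $X$ lies between the two values of $mY_0$. Hence $X$ is below $mY_0$, and so below $mY$, in the convex order. This gives $0\le\rho(X)\le\rho(mY)=0$, which proves the claim.

Fix a deterministic Markov policy $\pi$ that does not stop, and make all other continuing actions prohibitively costly. Varying the cost of stopping shows that the two MDPs assign the same value to $\pi$, whatever the costs along $\pi$. Let $\Lambda(x)$ be this common value when the costs along $\pi$ are $x$ on $\mathcal S_k$ and zero elsewhere. Adding costs $y$ on $\mathcal S_{k+1}$ gives

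$$\Lambda(x+R(y))=\Lambda(x+\tilde R(y))\quad\text{for all }x,y,$$

where $R(y)=(R_{s\pi(s)}(y))_{s\in\mathcal S_k}$. Thus $z=R(y)-\tilde R(y)$ is a period of $\Lambda$, and $\Lambda(mz)=0$ for every integer $m$.

Let $S_0,S_1,\dots$ be the nominal chain of the first MDP under $\pi$, and let $v^m_j$ be the values that arise in computing $\Lambda(mz)$. Because each risk measure dominates expectation, $(v^m_j(S_j))_{j\le k}$ is a supermartingale that starts at $0$ and ends at $mz(S_k)$. Taking $m=\pm1$ gives $\mathsf E[z(S_k)]=0$. The supermartingale therefore has constant mean, so it equals $mM_j$, where $M_j=\mathsf E[z(S_k)\mid S_j]$.

It follows that, at every state visited with positive probability before epoch $k$, the conditional risk of $m(M_{j+1}-M_j)$ is zero for all $m$. By the claim, these increments vanish, and so $z(S_k)=0$ almost surely. Every reachable state, together with any of its actions, occurs under some $\pi$. $\square$

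In this setting, then, the uncertainty sets and the KL penalty found in [15] are the only closed convex ones that reproduce the decisions of the corresponding risk-sensitive MDPs.

### 2.2 Relation between optimal actions and indifference prices

From now on, the horizon is infinite, the state space $\mathcal S$ has $n$ elements, and there is no option to stop. With a discount factor $\beta\in(0,1)$, the value function is the unique solution of the contraction equation

$$v(s)=\min_a\{c(s,a)+\beta R_{sa}(v)\}. \tag{2}$$

Let $B(v)$ be the vector with entries $B_{sa}(v)=v(s)-\beta R_{sa}(v)$. For a deterministic stationary policy $\pi$, let $K_\pi(v)=(B_{s\pi(s)}(v))_s$. This map is a Lipschitz bijection of $\mathbb R^n$. Its inverse, which evaluates $\pi$, is also Lipschitz.

For an action $b\ne\pi(s_0)$ at $s_0$, define the *indifference price*

$$F_{\pi,b}(c)=\beta\,\big(R_{s_0\pi(s_0)}-R_{s_0b}\big)\big(K_\pi^{-1}(c)\big),\qquad c\in\mathbb R^n. \tag{3}$$

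It is unchanged when a constant is added to $c$.

**Lemma 1.** *(a) Two MDPs are equivalent if and only if $B$ and $\tilde B$ have the same range.*

*(b) If they agree at $s_0$, then $F_{\pi,b}=\tilde F_{\pi,b}$ for all $\pi$ and $b$. If they agree at $s_0$ for all cost functions near zero, then these identities hold near zero.*

*Proof.* (a) The range of $B$ is the set of cost functions for which all actions are optimal, so equivalent MDPs have the same range. Conversely, (2) says that $c-B(v)$ is nonnegative and has a zero at each state. Its zeros are the optimal actions. If $\tilde B(w)=B(v)$, then $w$ solves the second MDP with the same optimal actions.

(b) Give the action $\pi(s)$ the cost $c(s)$, and give $b$ the cost $c(s_0)+t$. Let $C$ bound the absolute values of these costs. Give all other actions a cost larger than $2C/(1-\max\{\beta,\tilde\beta\})$, so that they are optimal in neither MDP. Both $\pi(s_0)$ and $b$ are then optimal if and only if $t=F_{\pi,b}(c)$, and likewise for the second MDP. When $c$ is small and $t=F_{\pi,b}(c)$, all these costs can be taken small. $\square$

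Part (a) exhibits the risk-neutral ambiguity, which is the subject of [1] and is not new here. Let $p$ be positive, and let $e_s$ be the $s$-th unit row vector. For a matrix $L$ near the identity with $L\mathbf 1$ proportional to $\mathbf 1$, define $\tilde\beta$ and a kernel $\tilde p$ by

$$e_s-\tilde\beta\,\tilde p_{sa}=(e_s-\beta p_{sa})L. \tag{4}$$

Then $\tilde B(v)=B(Lv)$, so we obtain a family of equivalent MDPs of dimension $n^2-n+1$.

The same substitution can be applied to every member of an uncertainty set in the interior of the simplex. Hence the conclusion of Theorem 1 fails in this discounted setting. Any identification must use the way in which the uncertainty is tied to the nominal probabilities.

We will also need a counting argument of the kind used by Sontag [18].

**Lemma 2.** *Let $\mathcal H$ be a finite family of real analytic functions $H(\omega,z)$, each defined on an open subset of $\mathbb R^\nu\times\mathbb R^d$. Almost every $(z_1,\dots,z_{\nu+1})$ has the following property. If $\omega\in\mathbb R^\nu$ and $H_1,\dots,H_{\nu+1}\in\mathcal H$ satisfy $H_l(\omega,z_l)=0$ for all $l$, then some $H_l(\omega,\cdot)$ vanishes on a neighborhood of $z_l$.*

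*Proof.* Suppose that none does. By analyticity, each $H_l$ has a partial derivative $G_l$ in $z$, possibly of order zero, with $G_l(\omega,z_l)=0$ and $\nabla_zG_l(\omega,z_l)\ne0$. There are countably many choices of these derivatives. For each choice, the $\nu+1$ equations have independent differentials, so they define a manifold of dimension $\nu+d(\nu+1)-(\nu+1)$. This is less than $d(\nu+1)$, so the projection of the manifold to the $z$ coordinates is a null set. $\square$

### 2.3 Discounted case of coherent risk measures

Let $g$ be concave and nondecreasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$. Order the states so that $v(s_1)\ge\dots\ge v(s_n)$, and put $A_k=\{s_1,\dots,s_k\}$. For a probability vector $r$, the risk measure of [15] is

$$\rho_g(v;r)=v(s_n)+\sum_{k=1}^{n-1}\big(v(s_k)-v(s_{k+1})\big)\,g(r(A_k)). \tag{5}$$

Its uncertainty set is $\{\mu:\mu(A)\le g(r(A))\text{ for all }A\subseteq\mathcal S\}$. We write $(g,p,\beta)$ for the MDP with $R_{sa}=\rho_g(\cdot\,;p_{sa})$.

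**Theorem 2.** *Suppose that $g$ is continuous, real analytic on $(0,1)$, and not the identity. Let $n\ge11$ and $\beta\in(0,1)$, and let $s_0$ have at least two actions. For Lebesgue almost every kernel $p$, an MDP $(g,\tilde p,\tilde\beta)$ agrees with $(g,p,\beta)$ at $s_0$ only if $\tilde p=p$ and $\tilde\beta=\beta$.*

The idea is that the worst-case probabilities jump when two states exchange their ranks in $v$. The indifference price has a kink at each such exchange. An observer at $s_0$ can therefore see how the agent ranks all the other states.

*Proof of Theorem 2.* The assumptions imply that $g'$ is positive and strictly decreasing on $(0,1)$, and that $g^{-1}$ is analytic there.

Fix $\pi$ and $b$, and omit them from the notation. Let $P$ be the transition matrix of $\pi$, with rows $P_s$, and let $q=p_{s_0b}$. By Lemma 1, $F=\tilde F$. There are finitely many choices of $\pi$ and $b$, and they cover all rows of the kernel. It thus suffices to recover $(P,q,\beta)$ for almost every positive $(P,q)$.

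*Step 1: every wall produces a kink.* The $n!$ orderings of the states divide $\mathbb R^n$ into closed cones, which we call chambers. A chamber is generated by $\pm\mathbf 1$ and the indicators of a maximal chain $A_1\subset\dots\subset A_{n-1}$ of nonempty proper subsets. The map $K$ is linear on each chamber $C$, and $F$ is linear on $K(C)$. Let $K_C$ and $\rho_C$ be the linear maps that agree with $K$ and $\rho_g$ on $C$.

Let $C'$ be adjacent to $C$, its chain having $A\cup\{j\}$ in place of $A\cup\{i\}$. On $C'$, equation (5) gives $\rho_g(v;r)=\rho_C(v;r)+(v(j)-v(i))\chi(r)$, where

$$\chi(r)=g(r(A\cup\{i\}))+g(r(A\cup\{j\}))-g(r(A))-g(r(A\cup\{i,j\})).$$

Substituting in (3), we see that $F$ has the same linear formula on $K(C)$ and $K(C')$ if and only if

$$\chi(q)+\beta\rho_C(y;q)=\chi(P_{s_0})+\beta\rho_C(y;P_{s_0}),\qquad y=K_C^{-1}\big((\chi(P_s))_s\big). \tag{6}$$

Fix $P$, and use the numbers $q(A_k)$ along the chain of $C$ as coordinates for $q$. The left-hand side of (6) is $g(q(A\cup\{j\}))$ plus a sum of functions of one coordinate each. Moreover,

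$$q(A\cup\{j\})=q(A)+q(A\cup\{i,j\})-q(A\cup\{i\})$$

involves at least two coordinates. Because $g''\not\equiv0$, some mixed partial derivative is not identically zero. By analyticity, (6) fails for almost every $q$. We may therefore assume that $F$ is nondifferentiable on the image of the relative interior of every wall.

*Step 2: the two MDPs rank the states alike.* The interior of each cone $\tilde K(C)$ is a connected open set on which $F$ is linear. By Step 1, it avoids the images of the walls under $K$, so it lies in the image under $K$ of a single chamber. Both families consist of $n!$ cones that tile $\mathbb R^n$, so the families coincide.

Matching extreme rays modulo $\mathbf 1$ gives a bijection $A\mapsto A^*$ of the nonempty proper subsets of $\mathcal S$. It permutes the maximal chains and satisfies

$$\tilde K(\mathbf 1_{A^*})=\lambda_AK(\mathbf 1_A)+t_A\mathbf 1,\qquad\lambda_A>0. \tag{7}$$

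We claim that $A^*=A$. The vector $K(\mathbf 1_A)$ is positive on $A$ and nonpositive elsewhere, and similarly for $\tilde K(\mathbf 1_{A^*})$. Thus $A$ and $A^*$ are upper level sets of the same vector, and one contains the other.

If $A_k$ and $A_l$ are deleted from a maximal chain, the remainder has six completions when $|k-l|=1$ and four otherwise. Hence $k\mapsto|A_k^*|$ preserves adjacency, and it is either the identity or $k\mapsto n-k$. Adjacent chains share $n-2$ sets, so the same alternative holds for all chains.

The second alternative reverses inclusion. It gives $\{i\}^*=\mathcal S\setminus\{j\}$ for some $j\ne i$, and then $\{i,j\}^*\subseteq\{i\}^*$ omits $j$. But $\{i,j\}^*$ has $n-2\ge2$ elements and is comparable with $\{i,j\}$, so it contains $j$. This contradiction proves the claim.

Equation (7) now reads, for all $s$ and some constants $\zeta_A$,

$$g(\tilde P_s(A))=\xi_A\,g(P_s(A))+\zeta_A+\frac{1-\lambda_A}{\tilde\beta}\mathbf 1_A(s),\qquad \xi_A=\frac{\lambda_A\beta}{\tilde\beta}>0. \tag{8}$$

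*Step 3: $\tilde P$ is an affine image of $P$.* Let $h_A(x)=g^{-1}(\xi_Ag(x)+\zeta_A)$. Fix $i\ne j$. For $s\notin\{i,j\}$, the additivity of $\tilde P_s$ gives

$$h_{\{i\}}(x)+h_{\{j\}}(y)=h_{\{i,j\}}(x+y)\quad\text{at }(x,y)=(P_{si},P_{sj}). \tag{9}$$

This equation has six parameters. It is analytic unless an argument of $g^{-1}$ equals $0$ or $1$. Each of those exceptional cases is itself an analytic equation in $(x,y)$, and it cannot hold on an open set.

Apply Lemma 2 to seven of these rows. For almost every $P$, equation (9) must hold on an open set of pairs $(x,y)$. Differentiation shows that $h_{\{i\}}$ and $h_{\{j\}}$ are locally affine with the same positive slope.

Each $h_{\{i\}}$ is analytic on the interval of $x\in(0,1)$ where its value lies in $(0,1)$. It is therefore affine on that interval and, by continuity, at its ends. Since $i$ and $j$ were arbitrary, there are $\theta>0$ and a row vector $m$ such that $\tilde P_{si}=\theta P_{si}+m_i$ for all $s\ne i$. The rows sum to one, so

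$$\tilde P=\theta P+\mathbf 1m+\eta I,\qquad\eta=1-\theta-m(\mathcal S). \tag{10}$$

*Step 4: the affine map is the identity.* We first show that, given $\theta,\xi>0$, at most one number $u$ satisfies

$$\theta g'(\theta x+u)=\xi g'(x) \tag{11}$$

on a nonempty open interval. By analyticity, (11) extends to the whole interval $J_u=\{x\in(0,1):0<\theta x+u<1\}$. Let $u$ and $w$ be two solutions. If $J_u$ and $J_w$ intersect, then $u=w$, because $g'$ is injective. Otherwise, say $J_u$ lies to the left of $J_w$. Then $\theta x+u$ tends to $1$ at the right end of $J_u$, and $\theta x+w$ tends to $0$ at the left end of $J_w$. So there are $x\in J_u$ and $y\in J_w$ with $x<y$ and $\theta x+u>\theta y+w$. This contradicts (11), because $g'$ is strictly decreasing.

Now let $|A|\in\{5,6\}$, so that $A$ and its complement each contain at least five states. By (8) and (10), the numbers $x=P_s(A)$ with $s\notin A$ satisfy

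$$g(\theta x+m(A))=\xi_Ag(x)+\zeta_A,$$

and those with $s\in A$ satisfy

$$g(\theta x+m(A)+\eta)=\xi_Ag(x)+\zeta_A+(1-\lambda_A)/\tilde\beta.$$

Each equation has four parameters, namely two slopes and two intercepts. We apply Lemma 2 to five rows, treating the boundary cases as in Step 3. For almost every $P$, each equation holds on an open interval, and hence on the whole corresponding interval $J_u$.

Uniqueness in (11) gives $\eta=0$. Comparing the two equations then gives $\lambda_A=1$. Thus $\xi_A=\beta/\tilde\beta$ for all these sets $A$, and uniqueness in (11) shows that they all have the same value of $m(A)$. Comparing sets of sizes five and six gives $m=0$.

By (10), $\theta=1$ and $\tilde P=P$. Equation (11) gives $\xi_A=1$, so $\tilde\beta=\beta$. Finally, $\tilde K=K$ and $\tilde F=F$ imply $\rho_g(\cdot\,;\tilde q)=\rho_g(\cdot\,;q)$. Evaluating at the indicators of single states gives $\tilde q=q$. $\square$

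Some condition on $g$ is needed. For the identity, (4) gives other equivalent MDPs. For the conditional tail expectation, $g(t)=\min\{t/\alpha,1\}$, all kernels whose entries are at least $\alpha$ yield the same risk map, $\max_sv(s)$.

The assumption that both MDPs use the same $g$ can be dropped if costs may be random and enter through their risk, as in [15]. Give $b$ the cost $Y-g(t)$, where $Y$ is Bernoulli with mean $t$, and give every other action zero cost. All actions are then optimal in the first MDP. In the second, all actions at $s_0$ are optimal only if $\tilde g(t)=g(t)$.

## 3 Identifiability under exponential utilities

We now turn to the second equivalence of [15]. For $\gamma>0$, the entropic risk measure gives the risk maps¹

$$R_{sa}(v)=\frac1\gamma\ln\sum_{s'}p_{sa}(s')e^{\gamma v(s')}=\max_\mu\Big\{\mu\cdot v-\frac1\gamma\mathrm{KL}(\mu\|p_{sa})\Big\}. \tag{12}$$

We use them recursively in (2). Here no exceptional null set is needed.

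**Theorem 3.** *Consider two MDPs of the form (12), both with positive kernels. Suppose that, in the first, two actions at $s_0$ have different transition probabilities. The two MDPs agree at $s_0$ if and only if $(\tilde p,\tilde\beta,\tilde\gamma)=(p,\beta,\gamma)$.*

The condition on $s_0$ is necessary. Without it, the optimal actions at $s_0$ are simply the cheapest ones, whatever the parameters.

The proof rests on the fact that a state with a very negative cost drops out of (12). When only two states remain, the indifference price has an explicit inverse, whose singularities reveal $\gamma$ and $\beta$. Restoring a third state to first order then reveals the kernel.

*Proof of Theorem 3.* Suppose that the MDPs agree at $s_0$. Choose $\pi$ and $b$ so that $q=p_{s_0b}$ differs from $P_{s_0}$, where $P$ is the transition matrix of $\pi$. Every row of the kernel occurs in some such $P$. By Lemma 1, it suffices to recover $(P,q,\beta,\gamma)$ from $F=F_{\pi,b}$.

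*Step 1: a change of variables.* Put

$$\kappa=\frac\beta\gamma,\qquad r_k=\frac{P_{s_0k}}{q_k},\qquad N_{kl}=\frac{q_k^{1/\beta}P_{kl}}{q_l},\qquad X_k=\frac{q_ke^{\gamma v(k)}}{\sum_lq_le^{\gamma v(l)}}.$$

For $c=K_\pi(v)$, substitution gives

$$e^{\gamma c(k)}\ \propto\ \frac{X_k}{(NX)_k^\beta},\qquad F(c)=\kappa\ln(r\cdot X), \tag{13}$$

where the factor of proportionality does not depend on $k$.

Let $Z(X)$ be the vector $(X_k/(NX)_k^\beta)_k$, normalized to have sum one. Because $N$ is positive, $Z$ is continuous on the closed simplex $\Delta$, and it preserves supports. It is also bijective. Indeed, for $z\in\Delta$, the equations $Y_k=z_k(NY)_k^\beta$ on the support of $z$ define a contraction with factor $\beta$ in the variables $\ln Y_k$. They have a unique positive solution, and by homogeneity its normalization is the unique preimage of $z$.

Thus $Z$ is a homeomorphism of $\Delta$. The identity $F=\tilde F$ therefore extends by continuity to vectors $c$ in which some, but not all, entries equal $-\infty$. At the vertices of $\Delta$, it gives

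$$\kappa\ln r_k=\tilde\kappa\ln\tilde r_k\quad\text{for all }k. \tag{14}$$

Call the edge $\{i,j\}$ of $\Delta$ *separated* if $r_i\ne r_j$. By (14), the two MDPs have the same separated edges. Because $r$ is not constant, these edges form a connected graph on $\mathcal S$.

*Step 2: recovering $\gamma$ and $\beta$.* On a separated edge, $X$ is an affine function of $t=r\cdot X$. Write $f$ for the value of $F$, so that $t=e^{f/\kappa}$. By (13),

$$c(j)-c(i)=\frac1\gamma\ln\frac{t-r_i}{r_j-t}+\frac\beta\gamma\ln\frac{(NX)_i}{(NX)_j}. \tag{15}$$

Both MDPs give the same function of $f$ in (15). Its derivative extends to a meromorphic function of $f\in\mathbb C$.

The affine functions $(NX)_i$ and $(NX)_j$ are positive at $t=r_i$ and at $t=r_j$. Hence the residues are $1/\gamma$ where $t=r_i$, $-1/\gamma$ where $t=r_j$, and $\pm\beta/\gamma$ at any other poles. The largest residue is $1/\gamma$, and it occurs exactly on the set $\kappa\ln r_i+2\pi\sqrt{-1}\,\kappa\mathbb Z$.

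Therefore $\tilde\gamma=\gamma$ and $\tilde\kappa=\kappa$. It follows that $\tilde\beta=\beta$ and, by (14), that $\tilde r=r$.

*Step 3: recovering $N$ up to a factor.* Let $\tilde X=\tilde Z^{-1}(Z(X))$. The map $X\mapsto\tilde X$ is continuous, and it preserves both supports and $r\cdot X$. By (13),

$$\tilde X_k=\sigma_kX_k,\qquad\text{where }\sigma_k=\frac{D_k^\beta}{\sum_lX_lD_l^\beta}\ \text{ and }\ D_k=\frac{(\tilde N\tilde X)_k}{(NX)_k}. \tag{16}$$

The functions $D_k$ and $\sigma_k$ are positive and continuous on $\Delta$. On a separated edge $\{i,j\}$, the point $X$ is determined by $t$, so $\tilde X=X$. Hence $\sigma_i=\sigma_j=1$ and $D_i=D_j$ on that edge.

We claim that every $\sigma_k$ is a rational function of $t$ on the edge. For $k\notin\{i,j\}$, let $E$ be the unique vector supported on $\{i,j,k\}$ with $E_k=1$ and $\mathbf 1\cdot E=r\cdot E=0$. Take $X$ in the interior of the edge and a small $\varepsilon>0$. The image of $X+\varepsilon E$ has the same support, the same sum, and the same product with $r$. It therefore equals $X+\tilde\varepsilon E$ for some $\tilde\varepsilon$, and (16) gives $\tilde\varepsilon/\varepsilon\to\sigma_k(X)$.

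The function $\ln(Z_j/Z_i)$ at $X+\varepsilon E$ equals $\ln(\tilde Z_j/\tilde Z_i)$ at $X+\tilde\varepsilon E$. Comparing first-order terms gives $W=\sigma_k\tilde W$, where

$$W=\frac{E_j}{X_j}-\frac{E_i}{X_i}-\beta\frac{(NE)_j}{(NX)_j}+\beta\frac{(NE)_i}{(NX)_i},$$

and $\tilde W$ is defined in the same way from $\tilde N$. Both are rational in $t$. Because $E_i+E_j=-1$, the function $\tilde W$ has a pole at an end of the edge, so it is not identically zero. This proves the claim.

The rows of $N$ and $\tilde N$ indexed by $s_0$ are both proportional to $r$, so $D_{s_0}$ is constant. Hence $D_k^\beta=D_{s_0}^\beta\sigma_k/\sigma_{s_0}$ is rational in $t$ on the edge.

On the other hand, $D_k$ is a ratio of two affine functions of $t$. If it were not constant, the logarithmic derivative of $D_k^\beta$ would have a residue $\pm\beta$. This is impossible, because the logarithmic derivative of a rational function has integer residues. So $D_k$ is constant on every separated edge.

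Put $\omega_{kl}=\tilde N_{kl}/N_{kl}$. Evaluating $D_k$ at the two ends of a separated edge gives $\omega_{ki}=\omega_{kj}$. By connectedness, $\omega_{kl}$ does not depend on $l$. Because $D_i=D_j$ on separated edges, it does not depend on $k$ either. Thus $\tilde N=\omega N$ for some $\omega>0$.

*Step 4: recovering $P$ and $q$.* With $h_k=\tilde q_k/q_k$, the last identity reads

$$h_k^{1/\beta}\tilde P_{kl}=\omega P_{kl}h_l.$$

Summing over $l$ gives $h_k^{1/\beta}=\omega(Ph)_k$. Hence $(\max h/\min h)^{1/\beta}\le\max h/\min h$, and $h$ is constant. Since $q$ and $\tilde q$ are probability vectors, $h=\mathbf 1$. It follows that $\omega=1$, $\tilde q=q$, and $\tilde P=P$. $\square$

Finitely many exact indifference prices already carry this information.

**Corollary 1.** *For almost every choice of $2n^2+3$ vectors $c\in\mathbb R^n$, the corresponding prices $F(c)$ under (12) determine $(P,q,\beta,\gamma)$, simultaneously for all positive $P$ and $q$ with $q\ne P_{s_0}$. No choice of fewer than $n^2+1$ vectors has this property.*

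*Proof.* The parameters range over an open set of dimension $n^2+1$. The Jacobian of $K_\pi$ is $I-\beta Q$ for a stochastic matrix $Q$. By the implicit function theorem, $F$ is jointly analytic in the parameters and $c$.

Apply Lemma 2 to $F-\tilde F$ with $\nu=2n^2+2$. Equal prices at the chosen vectors imply $F=\tilde F$ on an open set, and hence everywhere. The proof of Theorem 3 then applies. The lower bound follows from invariance of domain. $\square$

Theorem 3 assumes that the penalty is known to be the KL divergence. With more actions, we can do without this knowledge. Consider risk maps that satisfy, for all $s$ and $a$,

$$R_{sa}(v)=p_{sa}\cdot v+\frac\gamma2\mathrm{Var}_{p_{sa}}[v]+o(\|v\|^2)\qquad\text{as }v\to0. \tag{17}$$

This standard expansion (see [3]) holds for every penalty $\gamma^{-1}\sum_jp_j\phi(\mu_j/p_j)$ with $\mu\ll p$, where $\phi$ is convex and twice continuously differentiable near $1$, with $\phi(1)=0$ and $\phi''(1)=1$. We do not require convexity of $R_{sa}$, and $\gamma$ may be negative.

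**Theorem 4.** *Let $n\ge3$ and $\beta\in(0,1)$, and let every state have at least three actions. For almost every kernel $p$, every MDP that satisfies (17) with $\gamma\ne0$ has the following properties.*

*(a) Suppose that a second MDP satisfies (17) with some $\tilde p$ and some real $\tilde\gamma$. If the two agree at $s_0$ for all cost functions near zero, then $(\tilde p,\tilde\beta,\tilde\gamma)=(p,\beta,\gamma)$.*

*(b) No MDP with positively homogeneous risk maps agrees with it at $s_0$ for all cost functions near zero. In particular, no robust MDP with uncertainty sets does, whatever its sets and its discount factor.*

To first order, the two MDPs in (a) are risk neutral and may be related by (4). The proof shows that the variance term rules out every nontrivial $L$. Using higher-order responses to resolve a linear ambiguity is a familiar idea in nonlinear inverse problems [12].

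*Proof of Theorem 4.* Fix a policy $\pi$, with matrix $P$, and an action $b\ne\pi(s_0)$ at $s_0$. Regard row vectors as linear forms in $v$, and let $V_0$ be the space of linear forms that vanish at $\mathbf 1$. Put

$$\ell_{sa}=e_s-\beta p_{sa},\qquad d_{sa}=\ell_{sa}-\ell_{s\pi(s)}\in V_0.$$

*Step 1: two generic conditions.* We impose the following conditions on $p$.

(G1) No entry of $(P_{s_0}-p_{s_0b})(I-\beta P)^{-1}$ is zero.

(G2) Suppose that a linear map $G$ from $V_0$ to quadratic forms, a number $\delta$, and linear forms $U_s$ satisfy

$$G(d_{sa})=\delta\,d_{sa}^2+d_{sa}U_s\quad\text{for all }s,a. \tag{18}$$

Then $\delta=0$, all $U_s$ equal one form $U$, and $G(d)=dU$ on $V_0$.

No column of $(I-\beta P)^{-1}$ is constant, so (G1) holds almost everywhere.

The solutions listed in (G2) always exist. Thus (G2) says that the linear system (18) has the largest possible rank. Its minors are polynomials in $p$, so one example shows that (G2) holds almost everywhere.

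For the example, let $x_1,\dots,x_{n-1}$ be a basis of $V_0$ consisting of small vectors, and put $x_n=x_1$. Starting from a positive $P$, let the differences $d_{sa}$ at the $i$-th state include $x_i$ and $2x_1$. The equations for $2x_1$ show that all $U_s$ are equal. The identity $G(2x_1)=2G(x_1)$ gives $\delta=0$, and the equations for the $x_i$ give $G(d)=dU$.

*Step 2: from one state to all states.* For small $v$, put $w=\tilde K_\pi^{-1}(K_\pi(v))$. We show that agreement at $s_0$ near zero implies

$$\tilde B_{sa}(w)=B_{sa}(v)+o(\|v\|^2)\quad\text{for all }s,a. \tag{19}$$

This step uses no expansion of the second MDP. For $a=\pi(s)$, equality holds by definition. For $s=s_0$, it holds by Lemma 1(b).

In the remaining cases, let $\pi'$ be $\pi$ with its action at $s$ changed to $a$. The vectors $c=K_{\pi'}(v)$ and $\tilde c=\tilde K_{\pi'}(w)$ are $O(\|v\|)$, and they differ only in coordinate $s$. By (3) and Lemma 1(b),

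$$F_{\pi',b}(c)=F_{\pi,b}(K_\pi(v))=\tilde F_{\pi,b}(\tilde K_\pi(w))=\tilde F_{\pi',b}(\tilde c)=F_{\pi',b}(\tilde c).$$

By (17), $F_{\pi',b}$ has a second-order expansion at zero. Its linear part is $\beta(P_{s_0}-p_{s_0b})(I-\beta P')^{-1}$, where $P'$ is the matrix of $\pi'$. The matrices $P'$ and $P$ differ only in row $s$. Hence column $s$ of $(I-\beta P')^{-1}$ is a nonzero multiple of column $s$ of $(I-\beta P)^{-1}$.

By (G1), the linear part has a nonzero coefficient $\lambda$ at $s$. With $\varepsilon=c(s)-\tilde c(s)$, we obtain

$$0=\lambda\varepsilon+O(|\varepsilon|\,\|v\|)+o(\|v\|^2).$$

Thus $\varepsilon=o(\|v\|^2)$, which is (19).

*Step 3: comparing quadratic terms.* Under the assumptions of (a), we can write $w(s)=f_s(v)+\Theta_s(v)+o(\|v\|^2)$. Here the $f_s$ form a basis of the linear forms, and the $\Theta_s$ are quadratic forms. The linear terms of (19) give

$$\ell_{sa}=f_s-\tilde\beta\sum_j\tilde p_{sa}(j)f_j. \tag{20}$$

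The quadratic terms give

$$\beta\gamma\,\mathrm{Var}_{p_{sa}}[v]-\tilde\beta\tilde\gamma\,\mathrm{Var}_{\tilde p_{sa}}[f(v)]=-2\Big(\Theta_s-\tilde\beta\sum_j\tilde p_{sa}(j)\Theta_j\Big).$$

By (20), the right-hand side is the image of $\ell_{sa}$ under a fixed linear map. Also,

$$\beta\,\mathrm{Var}_{p_{sa}}[v]=e_s^2-\frac{(e_s-\ell_{sa})^2}\beta-\Big(e_s^2-\beta\sum_jp_{sa}(j)e_j^2\Big).$$

The last bracket is the image of $\ell_{sa}$ under the linear map $e_j\mapsto e_j^2$. The same holds for the second MDP, with $f_j$ in place of $e_j$.

Put $\tau=\gamma/\beta$ and $\tilde\tau=\tilde\gamma/\tilde\beta$. Collecting terms, we find one linear map $G$, from linear forms to quadratic forms, such that for all $s$ and $a$

$$G(\ell_{sa})=(\tilde\tau-\tau)\ell_{sa}^2+2\ell_{sa}(\tau e_s-\tilde\tau f_s)+\tilde\tau(1-\tilde\beta)f_s^2-\tau(1-\beta)e_s^2. \tag{21}$$

Subtracting the equation for $\pi(s)$ gives (18), with

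$$\delta=\tilde\tau-\tau,\qquad U_s=2\delta\,\ell_{s\pi(s)}+2(\tau e_s-\tilde\tau f_s).$$

By (G2), $\tilde\tau=\tau\ne0$, and $f_s=e_s+u$ for the common form $u=-U/(2\tau)$.

Any two forms $\ell_{sa}$ differ by an element of $V_0$, on which $G(d)=dU$. Thus (21) shows that $(1-\tilde\beta)(e_s+u)^2-(1-\beta)e_s^2$ does not depend on $s$. Subtracting the expressions for two states $s\ne t$ and dividing by $e_s-e_t$, we get

$$(\beta-\tilde\beta)(e_s+e_t)+2(1-\tilde\beta)u=0.$$

Since $n\ge3$, this forces $\tilde\beta=\beta$ and $u=0$. Hence $\tilde\gamma=\gamma$, and (20) gives $\tilde p=p$. This proves (a).

For (b), suppose that an MDP with positively homogeneous risk maps agrees with the first near zero. Each function $\tilde B_{sa}\circ\tilde K_\pi^{-1}$ is positively homogeneous. By (19), it has the same second-order expansion as $B_{sa}\circ K_\pi^{-1}$, so the quadratic part of that expansion vanishes. Then (19) also holds when the second MDP is replaced by the risk-neutral MDP with parameters $(p,\beta)$. Step 3 now gives $\gamma=0$, a contradiction. $\square$

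## 4 Conclusion

Osogami [15] showed that decisions cannot distinguish robustness from sensitivity to risk. Under the assumptions of Theorems 2 to 4, decisions do distinguish both from a change in beliefs or in patience. The nonlinearity that makes an agent cautious also exposes its nominal model, including parts that a risk-neutral agent keeps hidden. For example, a learned KL-penalized model with a positive kernel that always makes the right decision at one informative state of such an MDP must be the true model.

Our theorems concern exact observations, and we have not bounded the error of a reconstruction from noisy ones. Any such bound must deteriorate as $\gamma$ tends to zero, because the family (4) then reappears. We have also not optimized the numbers of states and actions in Theorems 2 and 4. The discounted problem remains open for divergence balls, for the conditional tail expectation outside its degenerate range, and for an exact classification under the KL penalty when some transition probabilities are zero.

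## Footnotes

¹ The weight of the penalty is printed as $\gamma$ in [15]. With this parametrization of the entropic risk measure, the weight is $1/\gamma$.
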